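\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{pro}{Problem}[section]
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bS}{\mathbb S}
\newcommand{\bH}{\mathbb H}
\newcommand{\bL}{\mathbb L}
\DeclareMathOperator{\Rem}{Rem}

\begin{document}

\title{Optimal Control of Partially Observed Forward-Backward Jump Diffusions:
A Short Proof of the Stochastic Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Meng's maximum principle for a forward-backward stochastic
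system with jumps whose noise is correlated with that of the observation. The hypotheses
are the original ones: a convex control domain, a finite jump measure, $C^1$ Lipschitz
dynamics with bounded observation drift and bounded correlation coefficient, $C^1$ costs
with derivatives of linear growth, and controls satisfying
\[
\E\int_0^T|u(t)|^4dt<\infty .
\]
We treat the remaining cost as a state and never vary the Girsanov density. One duality
computation and H\"older's inequality then give the derivative of the cost and the
necessary condition. The same computation gives the sufficient condition. As in the
original, that condition requires convexity, a linear terminal condition, and an observable
observation drift that depends on neither state nor control.
\end{abstract}

\section{Introduction}

Maximum principles for partially observed systems have a large literature; see
\cite{Tang,XY} for forward systems and \cite{LS,QYCZ,WW,WWX,Xiao,ZS} for forward-backward
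systems. For Brownian forward-backward systems with correlated state and observation noises,
the basic reference is Wang, Wu and Xiong \cite{WWX}, whose controls have bounded eighth
moments. Meng, Shi and Tang \cite{MST} worked instead with the condition
\[
\E\Big[\Big(\int_0^T|u(t)|^2dt\Big)^2\Big]<\infty ,
\]
and replaced the variational equations by an exact formula for the difference of two costs.
Meng \cite{Meng} carried this method over to systems with jumps, under the condition
\begin{equation}\label{eq:L4}
\E\int_0^T|u(t)|^4dt<\infty .
\end{equation}

The argument of \cite{Meng,MST} is the most direct one we know for this problem. It takes the
Girsanov density $\rho^u$ as an extra state, and the remaining cost $r$ as its adjoint. It
therefore needs a stability estimate for $\rho^u$ and a second duality relation, and its
difference formula has five cross terms.

The purpose of this paper is to prove the three theorems of \cite{Meng}, under the same
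assumptions, in a simpler way. We exchange the roles of $\rho$ and $r$. The states are then
$x,y,r$, and their multipliers are $\rho p,\rho k,-\rho$, where $\rho$ is the density of the
reference control alone. This has two effects.
\begin{enumerate}
\item[(a)] A change of control acts on the three state equations in the same way. The difference
formula is It\^o's formula for one scalar process, and it has one cross term. No two densities
are compared.
\item[(b)] The states are Lipschitz in the control with integrability exponents $4,\ 2,\ 4/3$,
and the multipliers have the conjugate exponents $4/3,\ 2,\ 4$. One H\"older estimate then
controls the cross term and the Taylor remainder of the Hamiltonian together.
\end{enumerate}
Besides It\^o calculus, we use only the standard existence theorems and a priori bounds for
Lipschitz equations. No lemma of \cite{Meng} is used. In fact the fourth-moment claims made
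there for the backward increments and for the adjoint process can fail
(Remark~\ref{rmk:false}), and (b) replaces them.

Two ingredients are borrowed. The use of an exact difference formula comes from \cite{Meng,MST}.
Writing a cost as the initial value of a backward equation is classical \cite{EPQ}, and Lin and
Shi \cite{LS} used it to absorb the Girsanov density in a partially observed risk-sensitive
problem. They allow nonconvex control domains, and work with first- and second-order variations,
twice differentiable coefficients and controls having all moments. Our contribution is to
combine the two ingredients and to find the estimate (b), which makes the combination work under
\eqref{eq:L4}.

Section 2 states the problem. Section 3 differentiates the cost, Section 4 deduces the two
maximum principles, and Section 5 concludes. The theorems carry the same numbers as in
\cite{Meng}.

\section{Assumptions and Formulation of the Problem}

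Fix $T<\infty$. On a complete probability space $(\Omega,\mathscr F,\mathbb P)$, let $W,Y$ be
scalar Brownian motions and let $\tilde\mu$ be a compensated Poisson random measure on
$[0,T]\times E$ with intensity $dt\,\nu(de)$, where $\nu(E)<\infty$. The three are independent
and generate the completed filtration $(\mathscr F_t)$. Let $(\mathscr F^Y_t)$ be the completed
filtration of $Y$, and $\mathscr P^Y$ its predictable $\sigma$-field.

We treat the three noises together. A \emph{triple} $Z=(Z_1,Z_2,Z_3)$ consists of two vectors
and a vector-valued function $Z_3$ on $E$. Put
\begin{gather*}
|Z|_a^a=|Z_1|^a+|Z_2|^a+\int_E|Z_3|^ad\nu,\qquad
\la Z,Z'\ra=\la Z_1,Z_1'\ra+\la Z_2,Z_2'\ra+\int_E\la Z_3,Z_3'\ra d\nu,\\
|Z|=|Z|_2,\qquad Z\,dM=Z_1\,dW+Z_2\,dY+\int_EZ_3(e)\,\tilde\mu(dt,de).
\end{gather*}
As usual, predictable $L^2(\nu)$-valued processes are identified with predictable random
fields. In an integrand, a c\`adl\`ag process stands for its left limit. The letter $K$ denotes
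a constant that may change from line to line. We use the following spaces.
\begin{itemize}
\item $\bS^a$: adapted c\`adl\`ag processes with $\sup_t|\xi(t)|\in L^a(\Omega)$.
\item $\bH^a$: predictable processes with $(\int_0^T|\xi|^2dt)^{1/2}\in L^a(\Omega)$. When
$a=4/3$, the third component of a triple is measured instead in
$L^{4/3}(\mathbb P\otimes dt\otimes\nu)$.
\item $\bL^a=L^a(\mathbb P\otimes dt)$, with norm $\|\cdot\|_a$.
\end{itemize}
For vector-valued processes we have $\bS^4\subset\bL^4\subset\bH^4$, $\bH^2=\bL^2$ and
$\bS^{4/3}\subset\bH^{4/3}\subset\bL^{4/3}$. If $1/a+1/a'=1/c$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|\xi\xi'\|_{\bH^c}\le\|\xi\|_{\bS^a}\|\xi'\|_{\bH^{a'}},\qquad
\Big\|\int_0^T|\xi||\xi'|\,dt\Big\|_{L^c}\le\|\xi\|_{\bH^a}\|\xi'\|_{\bH^{a'}} .
\end{equation}

We quote two standard results. In both, the coefficients are predictable, and $K$ depends only
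on $T$, $\nu(E)$, the dimension and the Lipschitz constants.
\begin{itemize}
\item[(F)] Let $a\in\{2,4\}$. Let $\alpha(t,\xi)$ and the triple $\beta(t,\xi)$ be uniformly
Lipschitz in $\xi$, the latter in the norm $|\cdot|_a$. Suppose
$D=|\alpha(\cdot,0)|+|\beta(\cdot,0)|_a\in\bL^a$. Then
$d\xi=\alpha(t,\xi)dt+\beta(t,\xi)dM$, $\xi(0)=\xi_0$, has a unique solution in $\bS^a$, and
its norm is at most $K(|\xi_0|+\|D\|_a)$.
\item[(B)] Let $a\in\{4/3,2,4\}$. Let $F(t,\xi,\zeta)$ be uniformly Lipschitz for the norm
$|\xi|+|\zeta|_{a\wedge2}$, and let $\xi_T$ be $\mathscr F_T$-measurable. Suppose
$D=|\xi_T|+\int_0^T|F(t,0,0)|dt\in L^a(\Omega)$. Then $d\xi=F(t,\xi,\zeta)dt+\zeta\,dM$,
$\xi(T)=\xi_T$, has a unique solution in $\bS^a\times\bH^a$, and its norm is at most
$K\|D\|_{L^a}$.
\end{itemize}
For (F) see \cite{Kunita} or \cite[Lemma A.3]{FT}. For (B) see
\cite[Theorem 2.1 and Lemma 3.1]{Yao} when $a=4/3$, \cite{TL} when $a=2$, and
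\cite[Proposition 2]{KP} when $a=4$. The last reference assumes $F(\cdot,0,0)\in\bL^4$; our
statement reduces to that case on subtracting $\int_0^tF(s,0,0)ds$ from $\xi$.

\begin{definition}
Let $U\subset\R^d$ be nonempty and convex. The set $\mathcal A$ of admissible controls consists
of the $\mathscr P^Y$-measurable $U$-valued processes that satisfy \eqref{eq:L4}.
\end{definition}

Write $\sigma=(\sigma_1,\sigma_2,g)$ and $z=(z_1,z_2,\Lambda)$. The variable $\theta=(x,y,z,u)$
ranges over the convex subset
$\R^n\times\R^m\times(\R^m\times\R^m\times L^2(\nu;\R^m))\times U$ of a Hilbert space. The state
and observation equations are
\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
dx&=b(t,x,u)\,dt+\sigma(t,x,u)\,dM^u, & x(0)&=x_0,\\
dy&=f(t,\theta)\,dt+z\,dM^u, & y(T)&=\phi(x(T)),\\
dY&=h(t,x,u)\,dt+dW^u, & Y(0)&=0 .
\end{aligned}\right.
\end{equation}
The last line defines $W^u$, and $M^u$ is $M$ with $Y$ replaced by $W^u$. Thus
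\begin{equation}\label{eq:Mu}
Z\,dM^u=Z\,dM-Z_2\,h(t,x,u)\,dt .
\end{equation}

\begin{ass}\label{ass:1}
The coefficients are jointly measurable; $b,\sigma_1,\sigma_2,g,h,f$ are predictable and $\phi$
is $\mathscr F_T$-measurable. Each is $C^1$ in the components of $\theta$ on which it depends.
There are a constant $C$ and a function $L\in L^4(\nu)$ such that:
\begin{enumerate}
\item[(i)] $|b|+|\sigma_1|\le C(1+|x|+|u|)$, $\ |\sigma_2|+|h|\le C$ and
$|g|\le L(e)(1+|x|+|u|)$. The derivatives of $b,\sigma_1,\sigma_2,h$ are bounded by $C$, and
those of $g$ by $L(e)$.
\item[(ii)] $|f_\theta|\le C$, and $f(\cdot,\theta_0)\in\bH^4$ for some fixed $\theta_0$.
\item[(iii)] $|\phi(0)|+|\phi_x|\le C$.
\end{enumerate}
\end{ass}

Here $C^1$ means that the G\^ateaux derivative is norm continuous, so it is also a Fr\'echet
derivative. Under Assumption~\ref{ass:1} the drift $b-\sigma_2h$ is Lipschitz in $(x,u)$, and
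$f-z_2h$ is Lipschitz in $(y,z)$. By (F) and (B) with $a=4$, every $u\in\mathcal A$ determines a
unique $\theta^u=(x^u,y^u,z^u,u)$, and
\begin{equation}\label{eq:apriori}
\|x^u\|_{\bS^4}+\|y^u\|_{\bS^4}+\|\theta^u\|_{\bH^4}\le K(1+\|u\|_4).
\end{equation}
A superscript $u$ on a coefficient means evaluation along $\theta^u$. Let
$d\rho^u=\rho^uh^u\,dY$, $\rho^u(0)=1$. Since $h$ is bounded, $\rho^u$ is a positive martingale
that belongs to every $\bS^a$, $a<\infty$. Write $\E^u$ for expectation under
$d\mathbb P^u=\rho^u(T)\,d\mathbb P$. The cost is
\begin{equation}\label{eq:cost}
J(u)=\E^u\Big[\int_0^Tl(t,\theta^u)\,dt+\Phi(x^u(T))+\gamma(y^u(0))\Big].
\end{equation}

\begin{ass}\label{ass:2}
The functions $l,\Phi,\gamma$ are jointly measurable and are respectively predictable,
$\mathscr F_T$-measurable and $\mathscr F_0$-measurable. Each of them, as a function $\psi(w)$
of $w=\theta,x,y$ respectively, is $C^1$ and satisfies $|\psi(w)|\le C(1+|w|^2)$ and
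$|\psi_w(w)|\le C(1+|w|)$.
\end{ass}

By \eqref{eq:apriori}, $\int_0^T|l^u|dt+|\Phi(x^u(T))|\in L^2(\Omega)$, so $J(u)$ is finite.
Since $\mathscr F_0$ is trivial, $\gamma$ and $y^u(0)$ are deterministic.

\begin{pro}\label{pro:1}
Minimize \eqref{eq:cost} over $u\in\mathcal A$, subject to \eqref{eq:state}.
\end{pro}

We now add the remaining cost to the state. By (B), there is a unique
$(r^u,R^u)\in\bS^2\times\bH^2$ with
\begin{equation}\label{eq:r}
dr^u=-l^u\,dt+R^u\,dM^u,\qquad r^u(T)=\Phi(x^u(T)).
\end{equation}
For any process $\xi$, the product rule gives
\begin{equation}\label{eq:rule}
d\xi=\alpha\,dt+\beta\,dM^u\quad\Longleftrightarrow\quad
d(\rho^u\xi)=\rho^u\alpha\,dt+\rho^u\beta\,dM+\rho^u\xi h^u\,dY .
\end{equation}
If $\rho^u\xi\in\bS^1$ and $\rho^u\alpha\in\bL^1$, the local martingale on the right has an
integrable supremum. It is then a martingale, and so
\begin{equation}\label{eq:mean}
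\xi(0)=\E^u\Big[\xi(T)-\int_0^T\alpha\,dt\Big].
\end{equation}
Taking $\xi=r^u$, we obtain a form of the cost that contains no density:
\begin{equation}\label{eq:J}
J(u)=r^u(0)+\gamma(y^u(0)).
\end{equation}

\section{Variation of the Cost Functional}

Fix $\bar u\in\mathcal A$. A bar marks the objects belonging to $\bar u$, such as $\bar\theta$,
$\bar h$, $\bar R$, $\bar M$ and $\bar\E$, and we write $\rho=\rho^{\bar u}$. The Hamiltonian
and the adjoint equation are those of \cite{Meng}:
\begin{gather}
H(t,\theta)=l(t,\theta)+\la p,b(t,x,u)\ra+\la q,\sigma(t,x,u)\ra+\la k,f(t,\theta)\ra
+\bar N\,h(t,x,u),\label{eq:H}\\
\bar N=\bar R_2-\la p,\bar\sigma_2\ra-\la k,\bar z_2\ra,\notag\\
\left\{
\begin{aligned}
dp&=-H_x\,dt+q\,d\bar M, & p(T)&=\Phi_x-\phi_x^\top k(T),\\
dk&=-H_y\,dt-H_z\,d\bar M, & k(0)&=-\gamma_y .
\end{aligned}\right.\label{eq:adj}
\end{gather}
The processes $p,q,k,\bar N$ are held fixed when $H$ is differentiated. Derivatives written
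without an argument are evaluated at $\bar\theta(t)$, $\bar x(T)$ or $\bar y(0)$. The adjoint
system of \cite{Meng} also lists $(\bar r,\bar R)$, which we already have from \eqref{eq:r}.

\begin{lemma}\label{lem:adj}
Under Assumptions \ref{ass:1} and \ref{ass:2}, equation \eqref{eq:adj} has a unique solution
with $\rho k\in\bS^2$ and $(\rho p,\rho q)\in\bS^{4/3}\times\bH^{4/3}$. The processes
\[
A=|p|+|q|_{4/3}+|\bar N|,\qquad B=1+|\bar\theta|+|k|
\]
satisfy $\rho A\in\bL^{4/3}$ and $\rho B\in\bL^2$.
\end{lemma}

\begin{proof}
Put $\hat k=\rho k$, $\hat p=\rho p$ and $\hat q=\rho q+(0,\bar h\hat p,0)$. By
\eqref{eq:rule}, the two equations are equivalent to
\[
d\hat k=-(\rho l_y+f_y^\top\hat k)\,dt-(\rho l_z+f_z^\top\hat k)\,dM+\bar h\hat k\,dY,
\qquad d\hat p=-\rho H_x\,dt+\hat q\,dM .
\]
By \eqref{eq:holder} and \eqref{eq:apriori}, $\rho(1+|\bar\theta|)\in\bH^2$. Hence
$\rho l_\theta\in\bH^2$, and (F) gives a unique $\hat k\in\bS^2$.

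Next, $\rho H_x$ is affine in $(\hat p,\hat q)$. It is Lipschitz for $|\hat p|+|\hat q|_{4/3}$
because $L\in L^4(\nu)$. Its value at $(\hat p,\hat q)=0$ is
\[
\rho l_x+f_x^\top\hat k+\big(\rho\bar R_2-\la\hat k,\bar z_2\ra\big)h_x .
\]
This lies in $\bH^{4/3}$, since $\rho\bar R_2\in\bS^4\cdot\bH^2$ and
$\la\hat k,\bar z_2\ra\in\bS^2\cdot\bH^4$. Also $\hat p(T)\in L^2$. So (B) applies with
$a=4/3$. The same bounds give the claims on $A$ and $B$.
\end{proof}

Let $u\in\mathcal A$ be a second control. The symbol $\delta$ denotes the value of a state or
coefficient for $u$ minus its value for $\bar u$. With $p,q,k$ unchanged, put
\[
N^u=R_2^u-\la p,\sigma_2^u\ra-\la k,z_2^u\ra,\qquad \Psi(x)=\Phi(x)-\la k(T),\phi(x)\ra,
\]
so that $p(T)=\Psi_x$. The first-order Taylor remainders are
\[
\Rem H=\delta H-\la H_\theta,\delta\theta\ra,\quad
\Rem\Psi=\delta\Psi-\la\Psi_x,\delta x(T)\ra,\quad
\Rem\gamma=\delta\gamma-\la\gamma_y,\delta y(0)\ra,
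\]
where $\delta H=H(t,\theta^u)-H(t,\bar\theta)$.

For a.e.\ $(t,\omega)$ we have $L|q_3|\in L^1(\nu)$, so $H(t,\cdot)$ is $C^1$. On the segment
from $\bar\theta$ to $\theta^u$, the gradient of $l+\la k,f\ra$ is at most
$K(B+|\delta\theta|)$. The other terms of $H$ depend only on $(x,u)$ and have gradient at most
$KA$. Therefore
\begin{equation}\label{eq:Gamma}
\begin{gathered}
|\la H_u,\delta u\ra|+|\Rem H|+|\delta N|\le K\Gamma,\\
\Gamma:=A\,(|\delta x|+|\delta u|)+(B+|\delta\theta|)\,|\delta\theta|+|\delta R_2| .
\end{gathered}
\end{equation}
For every bounded measurable process $\eta\ge0$, H\"older's inequality gives
\begin{equation}\label{eq:key}
\bar\E\int_0^T\eta\Gamma\,dt\le
\|\eta\rho A\|_{4/3}\,\big\||\delta x|+|\delta u|\big\|_4
+\|\eta\rho(B+|\delta\theta|)\|_2\,\|\delta\theta\|_2
+\|\eta\rho\|_4\,\|\delta R_2\|_{4/3}<\infty .
\end{equation}

\begin{lemma}\label{lem:id}
Under Assumptions \ref{ass:1} and \ref{ass:2}, for every $u\in\mathcal A$,
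\begin{equation}\label{eq:id}
J(u)-J(\bar u)=\bar\E\int_0^T\big(\la H_u,\delta u\ra+\Rem H+\delta N\,\delta h\big)dt
+\bar\E[\Rem\Psi]+\Rem\gamma .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:Mu}, $Z\,dM^u=Z\,d\bar M-Z_2\,\delta h\,dt$. Hence
\begin{align*}
d\,\delta x&=(\delta b-\sigma_2^u\,\delta h)\,dt+\delta\sigma\,d\bar M,\\
d\,\delta y&=(\delta f-z_2^u\,\delta h)\,dt+\delta z\,d\bar M,\\
d\,\delta r&=(-\delta l-R_2^u\,\delta h)\,dt+\delta R\,d\bar M .
\end{align*}
Apply It\^o's formula to
\[
V=\la p,\delta x\ra+\la k,\delta y\ra-\delta r .
\]
The jump products $\la q_3,\delta g\ra$ and $\la H_\Lambda,\delta\Lambda\ra$ are a.s.\
$dt\otimes\nu$-integrable by H\"older's inequality, so they can be compensated. We get
$dV=\alpha\,dt+\beta\,d\bar M$ for some $\beta$, with
\begin{align*}
\alpha&=\delta l+\la p,\delta b\ra+\la q,\delta\sigma\ra+\la k,\delta f\ra+N^u\delta h
-\la H_x,\delta x\ra-\la H_y,\delta y\ra-\la H_z,\delta z\ra\\
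&=\la H_u,\delta u\ra+\Rem H+\delta N\,\delta h .
\end{align*}
The boundary conditions and \eqref{eq:J} give
\[
V(T)=-\Rem\Psi,\qquad V(0)=\Rem\gamma-\big(J(u)-J(\bar u)\big).
\]
We have $\rho V\in\bS^1$ by Lemma~\ref{lem:adj}, since $\delta x,\delta y\in\bS^4$ and
$\delta r\in\bS^2$. We have $\rho\alpha\in\bL^1$ by \eqref{eq:Gamma} and \eqref{eq:key}, since
$h$ is bounded. Now \eqref{eq:mean} for $\bar u$, with $\xi=V$, is \eqref{eq:id}.
\end{proof}

\begin{lemma}\label{lem:lip}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold, and let $\eps=\|\delta u\|_4\le1$. Then, with
$K$ independent of $u$,
\[
\|\delta x\|_{\bS^4}+\|(\delta y,\delta z)\|_{\bS^2\times\bH^2}
+\|(\delta r,\delta R)\|_{\bS^{4/3}\times\bH^{4/3}}\le K\eps .
\]
\end{lemma}

\begin{proof}
Write the equations in terms of $M$ and subtract. Each increment solves an equation of type (F)
or (B) whose Lipschitz constant does not depend on $u$. It remains to bound the data $D$.

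For $\delta x$ we have $D\le K|\delta u|$, so (F) gives $\|\delta x\|_{\bS^4}\le K\eps$. Thus
$w=|\delta x|+|\delta u|$ satisfies $\|w\|_{\bH^4}\le K\eps$, and $|\delta h|\le Kw$.

For $\delta y$, write $\delta(z_2h)=h^u\delta z_2+\bar z_2\,\delta h$. Then
\[
D\le K|\delta x(T)|+K\int_0^T(1+|\bar z_2|)\,w\,dt .
\]
Since $\bar z_2\in\bH^4$, \eqref{eq:holder} gives $\|D\|_{L^2}\le K\eps$. Apply (B) with $a=2$.
In particular $\|\delta\theta\|_{\bH^2}\le K\eps$.

For $\delta r$, in the same way,
\[
D\le K(1+|\bar x(T)|+|x^u(T)|)\,|\delta x(T)|
+K\int_0^T\big((1+|\bar\theta|+|\theta^u|)\,|\delta\theta|+|\bar R_2|\,w\big)dt .
\]
Each product under the integral has one factor in $\bH^4$ and one in $\bH^2$. So
\eqref{eq:holder} and \eqref{eq:apriori} give $\|D\|_{L^{4/3}}\le K\eps$. Apply (B) with
$a=4/3$.
\end{proof}

\begin{theorem}\label{thm:var}
Under Assumptions \ref{ass:1} and \ref{ass:2}, $\rho H_u\in\bL^{4/3}$ and
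\[
J(u)-J(\bar u)=\bar\E\int_0^T\la H_u,u-\bar u\ra\,dt+o(\|u-\bar u\|_4)
\qquad\text{as }\|u-\bar u\|_4\to0,\ u\in\mathcal A .
\]
In particular, for every $u\in\mathcal A$,
\begin{equation}\label{eq:var}
\lim_{\lambda\downarrow0}\frac{J(\bar u+\lambda(u-\bar u))-J(\bar u)}{\lambda}
=\bar\E\int_0^T\la H_u,u-\bar u\ra\,dt .
\end{equation}
\end{theorem}

\begin{proof}
The first claim follows from $|H_u|\le K(A+B)$. Take any sequence of controls with
$0<\eps=\|\delta u\|_4\to0$. It suffices to show that the error terms in \eqref{eq:id} are
$o(\eps)$ along a subsequence. By Lemma~\ref{lem:lip}, we may assume that $\delta\theta\to0$
a.e.\ and $\delta x(T)\to0$ a.s. With the convention $0/0=0$, put
\[
\eta=\frac{|\Rem H+\delta N\,\delta h|}{\Gamma}.
\]
By \eqref{eq:Gamma} and the boundedness of $h$, we have $\eta\le K$. Since
$\Gamma\ge|\delta\theta|$ and $H$ is differentiable,
\[
\eta\le\frac{|\Rem H|}{|\delta\theta|}+K|\delta h|\longrightarrow0\quad\text{a.e.}
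\]
Use this $\eta$ in \eqref{eq:key}. In each of the three products there, the second factor is
$O(\eps)$ by Lemma~\ref{lem:lip}. The first factors tend to zero. Indeed, dominated convergence
applies to $\|\eta\rho A\|_{4/3}$, $\|\eta\rho B\|_2$ and $\|\eta\rho\|_4$, while by
\eqref{eq:apriori}
\[
\|\rho\,\delta\theta\|_2^2\le\|\rho^2\|_{\bS^4}\|\delta\theta\|_{\bH^4}\|\delta\theta\|_2
\le K\eps .
\]
Hence $\bar\E\int_0^T|\Rem H+\delta N\,\delta h|\,dt=o(\eps)$.

For the terminal term, put $B_T=1+|\bar x(T)|+|k(T)|$. Then
$|\Rem\Psi|=\eta'\,(B_T+|\delta x(T)|)\,|\delta x(T)|$, where $0\le\eta'\le K$ and $\eta'\to0$
a.s. Since $\rho(T)B_T\in L^2$,
\[
\bar\E|\Rem\Psi|\le K\eps\,\|\eta'\rho(T)B_T\|_{L^2}+K\eps^2=o(\eps).
\]
Finally, $\Rem\gamma=o(\eps)$ because $\delta y(0)$ is a deterministic vector of size
$O(\eps)$.
\end{proof}

\begin{rmk}\label{rmk:false}
This remark is not used in the proofs. In \cite{Meng}, the adjoint process and the Lipschitz
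estimate for $(y,z)$ are asserted with exponent $4$. If \eqref{eq:adj} has a solution with
fourth moments, that solution lies in the class of Lemma~\ref{lem:adj} and so equals ours.
However, both assertions can fail, already for $n=m=1$.
\begin{enumerate}
\item[(i)] Let $f=\gamma=0$ and $l=\int_Ec\,\Lambda\,d\nu$, with
$c\in L^2(\nu)\setminus L^4(\nu)$. Then $k(T)=-\int_0^T\!\int_Ec(e)\,\tilde\mu(dt,de)$ is not in
$L^4$.
\item[(ii)] Let $T=3$, $U=\R$, $b=\sigma=\phi=0$ and $h=\sin u$. Take an
$\mathscr F^Y_1$-measurable $\xi\in L^4\setminus L^8$, and put
$f(t)=-\xi\,(Y(2)-Y(1))1_{(2,3]}(t)$. For $\bar u=0$ and $u=\lambda\xi1_{(1,2]}$ we get
$\delta y(1)=\xi\sin(\lambda\xi)$. By Fatou's lemma,
$\E|\delta y(1)|^4/\|\delta u\|_4^4\to\infty$ as $\lambda\to0$.
\end{enumerate}
\end{rmk}

\section{Necessary and Sufficient Maximum Principles}

Both principles now follow quickly. Throughout, $(p,q,k)$ is the adjoint process of $\bar u$
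given by Lemma~\ref{lem:adj}.

\begin{theorem}[Necessary maximum principle]\label{thm:nec}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold, and let $\bar u$ be optimal for
Problem~\ref{pro:1}. Then, for a.e.\ $(t,\omega)$,
\[
\big\la\E^{\bar u}[H_u(t,\bar\theta(t))\mid\mathscr F_t^Y],\,v-\bar u(t)\big\ra\ge0
\qquad\text{for all }v\in U .
\]
\end{theorem}

\begin{proof}
Let $G$ be a $\mathscr P^Y$-measurable version of the conditional expectation. The predictable
projection provides one, since $\mathscr F^Y_{t-}=\mathscr F^Y_t$. Fix $v\in U$. Let $u=v$ on
the set $\{\la G,v-\bar u\ra<0\}$, and $u=\bar u$ elsewhere. Then $u\in\mathcal A$. Since
$\mathcal A$ is convex and $\bar u$ is optimal, \eqref{eq:var} gives
\[
0\le\bar\E\int_0^T\la H_u,u-\bar u\ra\,dt=\bar\E\int_0^T\la G,u-\bar u\ra\,dt
=\bar\E\int_0^T\min\{\la G,v-\bar u\ra,0\}\,dt .
\]
Thus $\la G,v-\bar u\ra\ge0$ a.e. Let $v$ run through a countable dense subset of $U$.
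\end{proof}

For the sufficient condition we assume, as \cite{Meng} does, that $h(t,x,u)=h(t)$ is a bounded
$\mathscr P^Y$-measurable process. Then $\rho(t)$ is positive and $\mathscr F^Y_t$-measurable.
So $\E[\xi\mid\mathscr F^Y_t]$ is defined whenever $\xi$ is $\mathscr F_t$-measurable and
$\rho(t)\xi$ is integrable, and it equals $\bar\E[\xi\mid\mathscr F^Y_t]$.

\begin{theorem}[Sufficient maximum principle]\label{thm:suf}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold, let $h=h(t)$ be $\mathscr P^Y$-measurable, and
let $\phi$ be linear in $x$. Suppose that $\bar u\in\mathcal A$ satisfies the following
conditions.
\begin{enumerate}
\item[(i)] $H(t,\cdot)$, $\Phi$ and $\gamma$ are convex.
\item[(ii)] For a.e.\ $(t,\omega)$,
\[
\E[H(t,\bar x,\bar y,\bar z,\bar u)\mid\mathscr F^Y_t]
=\min_{v\in U}\E[H(t,\bar x,\bar y,\bar z,v)\mid\mathscr F^Y_t].
\]
\end{enumerate}
Then $\bar u$ is optimal for Problem~\ref{pro:1}.
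\end{theorem}

\begin{proof}
Here $\delta h=0$, and $\Psi$ is convex because $\phi$ is linear. So the three remainders in
\eqref{eq:id} are nonnegative, and for all $u\in\mathcal A$
\begin{equation}\label{eq:lower}
J(u)-J(\bar u)\ge\bar\E\int_0^T\la H_u,u-\bar u\ra\,dt .
\end{equation}
Put $I(u)=\bar\E\int_0^TH(t,\bar x,\bar y,\bar z,u)\,dt$, which is finite by
Lemma~\ref{lem:adj} and the growth conditions. We have
$|H_u(t,\bar x,\bar y,\bar z,v)|\le K(A+B+|v|)$. Hence $I$ is continuous on $\mathcal A$ for
$\|\cdot\|_4$, and by dominated convergence the right side of \eqref{eq:lower} is the derivative
of $I$ at $\bar u$ in the direction $u-\bar u$. By (ii), $I(u)\ge I(\bar u)$ for every
$u\in\mathcal A$ that takes finitely many values. Such controls are dense in $\mathcal A$, so
$\bar u$ minimizes $I$. The derivative is therefore nonnegative.
\end{proof}

\section{Conclusion}

We have proved the variational formula and both maximum principles of \cite{Meng} under their
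original hypotheses. With the remaining cost as a state, all three rest on It\^o's formula for
$\la p,\delta x\ra+\la k,\delta y\ra-\delta r$ and on the H\"older estimate \eqref{eq:key}. The
proof uses the convexity of $U$ and the boundedness of $h$ and $\sigma_2$, and we have not tried
to relax them.

\end{document}
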